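# AN EQUIVALENCE THEOREM FOR WEAK AND EXPONENTIAL CONSISTENCY OF LOCAL AVERAGING ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call a symmetric local averaging estimate competitive if an additional observation never increases the weights of the others. Kernel, nearest neighbor, partitioning and infinite purely random forest estimates are of this kind. We show that, for bounded responses, every weakly universally consistent competitive estimate is exponentially, and hence strongly, universally consistent in $L_1$. The underlying measurable space is arbitrary. For the usual estimates on $\mathbb R^d$ we also show that the $L_1$ error is sub-Gaussian about its mean, uniformly over all distributions and smoothing factors. For these estimates the equivalence therefore holds for each distribution separately.

**AMS Subject Classification:** Primary 62G08; secondary 62G20, 60E15.

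**Key words and phrases:** Regression function; local averaging; universal consistency; strong convergence; Stone's theorem; exponential inequality.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, where $X$ has law $\mu$ on a measurable space $\mathcal X$ and $|Y|\le M<\infty$. A *local averaging estimate* of $m(x)=E(Y\mid X=x)$ and its $L_1$ error are
$$m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_i,\qquad J_n=\int|m_n-m|\,d\mu ,$$
where the weights depend on $x$ and $X_1,\dots,X_n$.

Stone (1977) gave general conditions under which $J_n\to0$ in probability for all distributions, and verified them for nearest neighbor weights. Kernel weights were treated by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). For purely random forests, see Biau, Devroye and Lugosi (2008) and Scornet (2016).

Exponential convergence has been obtained one estimate at a time. Devroye and Györfi (1983) proved it for partitions. Devroye and Krzyżak (1989) proved it for *regular* kernels on $\mathbb R^d$, that is, kernels $K\ge0$ that are bounded away from zero near the origin and satisfy $\int\sup_{\|y-x\|\le1}K(y)\,dx<\infty$. For nearest neighbors, see Devroye and Györfi (1985), Zhao (1987) and Devroye, Györfi, Krzyżak and Lugosi (1994). Kumari and Pestov (2024) extended strong consistency to certain metric spaces. The kernel and nearest neighbor proofs each rest on a geometric lemma suited to the estimate and the space. General sufficient conditions for strong consistency, aimed at unbounded responses, are given by Hansmann, Kohler and Walk (2019).

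Devroye and Krzyżak stated their result as an equivalence. Weak, strong and exponential universal consistency coincide for regular kernels, because each amounts to $h\to0$ and $nh^d\to\infty$. This raises two questions. Does the equivalence have anything to do with the kernel, the smoothing factor or the geometry of $\mathbb R^d$? And does it hold for a single distribution, as it does in density estimation (Devroye (1983))? We show that the universal equivalence follows from one monotonicity property of the weights. We also show that the equivalence for a single distribution is true for the usual estimates, but false for some regular kernels.

A *rule* $W$ assigns to every $x\in\mathcal X$ and every tuple $s=(s_1,\dots,s_\ell)\in\mathcal X^\ell$, $\ell\ge0$, nonnegative weights $W_0(x;s),\dots,W_\ell(x;s)$ with sum one. Here $W_0$ is the weight of the default value $0$. The weights are jointly measurable, and permuting $s$ permutes $W_1,\dots,W_\ell$ accordingly. The rule is *competitive* if, for every additional point $z$,
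$$W_i(x;s_1,\dots,s_\ell,z)\le W_i(x;s_1,\dots,s_\ell),\qquad 0\le i\le\ell. \tag{1}$$
The same inequality is a familiar axiom in the theory of random choice (Block and Marschak (1960)). An estimate is competitive if $W_{ni}(x)=W_i^{(n)}(x;X_1,\dots,X_n)$ for competitive rules $W^{(n)}$. No relation is assumed between the rules for different $n$. The following rules satisfy (1).

* *Kernels.* $W_i=\kappa(x,s_i)/\sum_j\kappa(x,s_j)$ for any measurable $\kappa:\mathcal X^2\to[0,\infty]$. We put $W_0=1$ if the denominator is zero, and points with $\kappa=\infty$ share the weight equally. This includes partitions, singular kernels, and local or matrix smoothing factors.
* *Nearest neighbors.* In a separable metric space, the $j$-th nearest point gets weight $v_j$, where $v_1\ge v_2\ge\dots\ge0$ and $\sum v_j=1$. Tied points share the weights of their ranks equally, as in Stone (1977).
* *Mixtures* of competitive rules, such as infinite purely random forests.

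For a rule $W$ and a law $\mu$, put $w_i(s)=\int W_i(x;s)\,\mu(dx)$. For tuples $t$ and $s$, let $w(t\mid s)$ be the sum of the $w_i(t,s)$ over the positions of $t$ in the concatenation $(t,s)$. With $S_\ell=(X_1,\dots,X_\ell)$, define
$$\varphi(k,\ell)=\sup\{E\,w(t\mid S_\ell):\ t\text{ has length at most }k\}.$$
This is the largest mean weight that $k$ planted points can capture in the presence of $\ell$ random ones. We write $\varphi_n$ when the rule is $W^{(n)}$.

**Theorem 1** (The main result). *For a competitive estimate on an arbitrary measurable space, statements* (A)–(D) *are equivalent.*

(A) *Whenever $Y$ is bounded and $\varepsilon>0$, there is a $c>0$, which may depend on $\varepsilon$ and the distribution, with $P(J_n>\varepsilon)\le e^{-cn}$ for all large $n$.*

(B) *Whenever $Y$ is bounded, $J_n\to0$ almost surely.*

(C) *Whenever $Y$ is bounded, $J_n\to0$ in probability.*

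(D) *Whenever $Y\in\{0,1\}$, the error probability of the classifier $g_n=1_{[m_n>1/2]}$ tends in probability to the Bayes error.*

*In each statement the distribution of $(X,Y)$ is otherwise arbitrary. If $\mathcal X$ is a separable metric space with its Borel sets, they are also equivalent to the following.*

(E) *For every $\mu$,*
$$W_{n0}(X)+\max_{1\le i\le n}W_{ni}(X)\to0\quad\text{in probability},\tag{E1}$$
$$\sum_{i=1}^nW_{ni}(X)1_{[\operatorname{dist}(X_i,X)>a]}\to0\quad\text{in probability, for all }a>0,\tag{E2}$$
$$\Phi(\alpha):=\limsup_{n\to\infty}\varphi_n(\alpha n,n)\to0\quad\text{as }\alpha\downarrow0.\tag{E3}$$

For a norm on $\mathbb R^d$, let $\gamma$ be the largest number of closed balls that can have a common point when none contains the center of another. One always has $\gamma\le3^d$.

**Theorem 2** (A single distribution). *Let $m_n$ be computed with a competitive rule that satisfies, for the law $\mu$ and some $\tau\ge1$,*
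$$\varphi(k,\ell)\le\Big(\frac{\tau k}{\ell+1}\Big)^{3/4}\qquad\text{for all }k,\ell\ge0.\tag{2}$$
*There is an absolute constant $c>0$ such that, for all $n\ge1$, $\varepsilon>0$ and $|Y|\le M$,*
$$P(|J_n-EJ_n|>\varepsilon)\le2\exp\Big(-\frac{c\,n\varepsilon^2}{M^2\,\tau\log(e\tau)}\Big).\tag{3}$$
*Condition* (2) *holds for every $\mu$ in the following cases.*

(a) *$\mathcal X=\mathbb R^d$, and $W_i(x;s)\ge W_j(x;s)$ whenever $\|x-s_i\|\le\|x-s_j\|$. Here $\tau=7\gamma$. This covers the nearest neighbor rules above, and $\kappa(x,z)=K(\|x-z\|/h)$ for every nonincreasing $K\ge0$ and every $h>0$.*

(b) *$\mathcal X=\mathbb R^d$ and $\kappa(x,z)=K((x-z)/h)$, where $h>0$ and $a1_{[\|x\|\le r_1]}\le K(x)\le b1_{[\|x\|\le r_2]}$ with $a,r_1>0$. Here $\tau=(b/a)(1+4r_2/r_1)^d$.*

(c) *The rule is a partitioning rule, or a mixture of such rules, on any space. Here $\tau=1$.*

In these cases $\operatorname{Var}J_n=O(1/n)$ and $J_n-EJ_n=O(\sqrt{\log n/n})$ almost surely, with no condition on the sequence of smoothing factors or numbers of neighbors. Weak, strong and exponential convergence of $J_n$ to zero are thus equivalent for each distribution separately.

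Inequality (3) is the regression counterpart of the inequality of Devroye (1991) for kernel density estimates. The regression bounds of Devroye and Krzyżak (1989) and Devroye et al. (1994) require the consistency conditions, and hold only beyond a sample size that depends on the distribution. Inequality (3) also gives $J_n/EJ_n\to1$ in probability whenever $\sqrt n\,EJ_n\to\infty$. For earlier work on such relative stability, see Györfi, Schäfer and Walk (2002).

**Remark 1** (Stone's theorem). By Theorem 1, every weak universal consistency theorem for a competitive estimate is also an exponential one for bounded $Y$. Condition (E3) takes the place of Stone's domination condition. That condition can fail in spaces where the nearest neighbor classifier is universally consistent, as follows from an example of Györfi, Pestov, Walk and Weiss (2026). A sufficient condition involving adversarially added points occurs in active learning (Goetz and Tewari (2019)). We do not treat unbounded responses or negative weights.

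**Remark 2** (Data-dependent smoothing). Let $\Theta_n$ be a set of $e^{o(n)}$ competitive rules, and suppose that every deterministic selection $\theta_n\in\Theta_n$ satisfies (C). Then every data-dependent selection satisfies (A). To see this, apply Theorem 1 to the $\theta_n$ that maximizes $P(J_n(\theta)>\varepsilon)$, and use the union bound.

**Remark 3** (Necessity of the assumptions). Without (1), statement (C) does not imply (B), even for symmetric nonnegative weights. It is also essential that (C) concern all distributions. There exist a regular kernel on $\mathbb R$, smoothing factors and a distribution with $Y\in\{0,1\}$ for which $J_n\to0$ in probability but not almost surely. Finally, the dependence on $\gamma$ in case (a) of Theorem 2 is optimal up to the logarithm. The examples are in the Appendix.

The proof of Theorem 1 has three steps. Universality forces $o(n)$ planted points to have negligible weight. Property (1) then shows that no $o(n)$ points of a typical sample carry appreciable weight. A coupling extends this to samples conditioned on any event of probability $e^{-o(n)}$. The passage from couplings to exponential bounds is the method of Marton (1986, 1996).

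## 2. Proof of Theorem 1

The rule $W^{(n)}$ will be applied to tuples of all lengths, and we suppress the superscript. For a set $I$ of positions, let $s_I$ be the corresponding subtuple and let $w_I(s)=\sum_{i\in I}w_i(s)$. For $u>0$ put $\Psi_u(s)=\sum_{i\ge1}(w_i(s)-u)_+$, so that
$$w_I(s)\le u|I|+\Psi_u(s).\tag{4}$$

Let $s^-$ be obtained from $s$ by deleting the positions in $R$, the other points keeping their indices. Since the weights sum to one,
$$\sum_{i\ge0,\ i\notin R}\big(W_i(x;s^-)-W_i(x;s)\big)=\sum_{i\in R}W_i(x;s),\tag{5}$$
and by (1) every term on the left is nonnegative. Applying this to $(t,s)$ and using (1) again, we get
$$w(t\mid s)\le w(t\mid s^-)\le w(t\mid s)+w_R(s).\tag{6}$$
Also, $w(t\mid s)$ cannot decrease when points are added to $t$, because none of the remaining weights can increase.

By (5), the deletion changes the estimate at $x$ by at most $2M\sum_{i\in R}W_i(x;s)$. Hence, if two data sets $z,z'$ with design points $s,s'$ agree outside $R$, their errors satisfy
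$$|J_n(z)-J_n(z')|\le2M\big(w_R(s)+w_R(s')\big).\tag{7}$$

The implications (A) ⇒ (B) ⇒ (C) are immediate. If $g^*$ is the Bayes classifier, the excess error of $g_n$ is
$$\int|2m-1|\,1_{[g_n\ne g^*]}\,d\mu\le2J_n\tag{8}$$
(Devroye, Györfi and Lugosi (1996), Theorem 2.2). So (C) implies (D).

**(C) implies (A).** This is the heart of the theorem. Fix a distribution. Lemmas 1 and 2 of Section 4 show that (C) implies (E3), and that (E3) implies
$$\psi(\lambda):=\limsup_{n\to\infty}E\Psi_{\lambda/n}(S_n)\to0\qquad\text{as }\lambda\to\infty.\tag{9}$$
Since $EJ_n\to0$, it suffices to show that $P(|J_n-EJ_n|>\varepsilon)$ is exponentially small.

Suppose that one of the two events $\{\pm(J_n-EJ_n)>\varepsilon\}$ has probability $e^{-H}>0$. Let $Q$ be the law of the data conditioned on this event. Its relative entropy with respect to the law of the data is $H$.

Lemma 3 of Section 5 provides an ordinary data set $Z$ and a data set $Z'$ with law $Q$ that agree outside a random set $R$, where $E|R|\le\sqrt{nH}$. Let $S$ and $S'$ be their design points. By (7),
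$$\frac{\varepsilon}{2M}\le Ew_R(S)+Ew_R(S').\tag{10}$$

Take $\lambda,\lambda'>1$ and $I=\{i\ge1:w_i(S')>\lambda/n\}$. Then $|I|\le n/\lambda$ and $\Psi_{\lambda/n}(S')\le w_I(S')$. By (4), the right side of (10) is at most
$$2\lambda\sqrt{H/n}+E\Psi_{\lambda/n}(S_n)+Ew_I(S').$$
Inequality (15) of Lemma 4, with $u=\lambda'/n$, gives
$$Ew_I(S')\le\varphi_n(n/\lambda,n)+\lambda'\Big(\frac1\lambda+\sqrt{\frac Hn+\frac{\log(e\lambda)}\lambda}\Big)+E\Psi_{\lambda'/n}(S_n).$$

If the exponential bound failed, we could take $H=o(n)$ along a subsequence. In the limit,
$$\frac\varepsilon{2M}\le\psi(\lambda)+\Phi(1/\lambda)+\lambda'\Big(\frac1\lambda+\sqrt{\frac{\log(e\lambda)}\lambda}\Big)+\psi(\lambda').$$
Letting $\lambda\to\infty$ and then $\lambda'\to\infty$ gives a contradiction.

**(D) implies (C).** We first prove (E1). Let $0<\varepsilon<1/4$, and let $Y$ be Bernoulli with mean $\frac12+\varepsilon$, independent of $X$. Condition on $X,X_1,\dots,X_n$, and suppose that the quantity in (E1) is at least $4\varepsilon$.

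The label of a point of maximal weight is $0$ with probability at least $1/4$. The contribution $V\in[0,1]$ of the other points to $m_n(X)$ is independent of this label, and
$$EV\le(\tfrac12+\varepsilon)(1-4\varepsilon)\le\tfrac12-\varepsilon .$$
By Markov's inequality, $V\le\frac12$ with probability at least $2\varepsilon$. Therefore
$$P(g_n(X)=0)\ge\frac\varepsilon2\,P\Big(W_{n0}(X)+\max_{i\ge1}W_{ni}(X)\ge4\varepsilon\Big).$$
The left side tends to zero by (D) and (8), which proves (E1).

Now let $|Y|\le M$ be arbitrary, and put $T_nf=\sum_{i\ge1}W_{ni}(X)f(X_i)$. By orthogonality and (E1),
$$E(m_n(X)-T_nm)^2\le4M^2E\max_{i\ge1}W_{ni}(X)\to0.\tag{11}$$
For $y\in[-M,M]$, consider binary labels with regression function $\frac12+(m-y)/(4M)$. By (E1), and (11) for these labels, the corresponding estimate at $X$ equals $\frac12+(T_nm-y)/(4M)+o_P(1)$. Hence (D) and (8) give, for every $\varepsilon>0$,
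$$P\big(m(X)>y+\varepsilon,\ T_nm<y-\varepsilon\big)+P\big(m(X)<y-\varepsilon,\ T_nm>y+\varepsilon\big)\to0.$$
Letting $y$ run through a finite grid of mesh at most $\varepsilon$, we obtain $P(|T_nm-m(X)|>4\varepsilon)\to0$. Together with (11), this gives $EJ_n\to0$.

**(C) is equivalent to (E).** We have seen that (C) implies (E1) and (E3). Partition $\mathcal X$ into countably many Borel sets $G_j$ of diameter at most $a$. Applying (C) to $Y=1_{G_j}(X)$ gives $E\,1_{G_j}(X)(1-T_n1_{G_j})\to0$. Summing over $j$, by dominated convergence, yields (E2).

Conversely, assume (E). Then (9) and (11) hold. If $g$ is Lipschitz and $|g|\le M$, then $E|T_ng-g(X)|\to0$ by (E1) and (E2). Moreover,
$$ET_n|m-g|=E\sum_{i=1}^nw_i(S_n)|m-g|(X_i)\le\lambda\int|m-g|\,d\mu+2M\,E\Psi_{\lambda/n}(S_n).$$
Consequently,
$$\limsup_n EJ_n\le(\lambda+1)\int|m-g|\,d\mu+2M\psi(\lambda).$$
Choose $\lambda$ large, and then choose $g$ close to $m$ in $L_1(\mu)$. □

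## 3. Proof of Theorem 2

Cases (a)–(c) are verified in Section 6. Here we derive (3) from (2). The letter $C$ denotes absolute constants, and $\rho=\tau\log(e\tau)$.

**An ordinary sample.** Let $\ell\ge1$, $j=\lfloor(\ell-1)/10\rfloor$ and $a(z)=Ew(z\mid S_{2j})$. For $v>0$ let $B=\{a>v\}$, and let $T$ consist of those of $X_{j+1},\dots,X_{2j+1}$ that lie in $B$. By symmetry, (1), (2) and Jensen's inequality,
$$(j+1)v\mu(B)\le E\sum_{i=j+1}^{2j+1}w_i(S_{2j+1})1_B(X_i)\le Ew(T\mid S_j)\le(\tau\mu(B))^{3/4}.$$
Since $j+1\ge\ell/10$, it follows that $\mu\{a>v\}\le C\tau^3/(\ell v)^4$.

The sample $S_{\ell-1}$ contains five disjoint blocks of length $2j$. If $w(z\mid S_{\ell-1})>v$, then by (1) the same inequality holds for each block. By independence and Markov's inequality,
$$P(w(X\mid S_{\ell-1})>v)\le E\min\{1,(a(X)/v)^5\}=\int_0^15y^4\mu\{a>vy\}\,dy\le\frac{C\tau^3}{(\ell v)^4}.$$
Integrating over $v>u$ and multiplying by $\ell$, we get
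$$E\Psi_u(S_\ell)\le C\Big(\frac\tau{(\ell+1)u}\Big)^3.\tag{12}$$
This also holds for $\ell=0$.

**A conditioned sample.** Let $S'$ be the design points of a data set whose law has relative entropy $H<\infty$. Put
$$I=\{i\ge1:w_i(S')>v\},\qquad \xi=E|I|/n,\qquad \Delta=H+n\xi\log(e/\xi).$$
If $\xi=0$, then $E\Psi_v(S')=0$, so assume $\xi>0$. A binomial $(n,\frac12)$ variable $N$ satisfies $E(N+1)^{-3}\le48/n^3$. Hence (2), (12) and inequality (16) of Lemma 4 give
$$Ew_I(S')\le C(\tau\xi)^{3/4}+2u\Delta+C\big(\tau/(nu)\big)^3 .$$
With $u=(\tau/n)^{3/4}\Delta^{-1/4}$, this is at most $C(\tau\Delta/n)^{3/4}$.

If $y=\rho\xi\le1$, then
$$\tau\xi\log(e/\xi)\le\tau\xi(1+\log\rho)\log(e/y)\le2y\log(e/y)\le Cy^{8/9}.$$
Using the trivial bound $w_I\le1$ when $\rho\xi>1$ or $\tau H>n$, we obtain in all cases
$$Ew_I(S')\le C\sqrt{\tau H/n}+C(\rho\xi)^{2/3}.$$
Now $E\Psi_v(S')=Ew_I(S')-vn\xi$, and $\Psi_v\le1$. Maximizing over $\xi$ gives
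$$E\Psi_v(S')\le C\sqrt{\rho H/n}+\min\big\{1,\,C(\rho/(nv))^2\big\}.\tag{13}$$
The integral of the last term over $v>0$ is $C\rho/n$. The case $H=0$ shows that the same bound holds for an ordinary sample.

**The deviation bound.** Take $H,Z,Z',R$ as in (10), whose derivation did not use consistency. Here $H>0$, since neither deviation event can have probability one. For $w\ge0$, $0\le\beta\le1$ and $u>0$,
$$w\beta=\frac{u\beta^2}2+\frac1u\int_0^{u\beta}(w-v)\,dv\le\frac{u\beta^2}2+\frac1u\int_0^u(w-v)_+\,dv.$$
Apply this with $w=w_i(S)$, $\beta=P(i\in R\mid Z)$, and again with $w=w_i(S')$, $\beta=P(i\in R\mid Z')$. Sum over $i$ and take expectations. By (10), (13) and inequality (14) of Lemma 3,
$$\frac\varepsilon{2M}\le uH+\frac{C\rho}{nu}+C\sqrt{\rho H/n}.$$
The choice $u=\sqrt{\rho/(nH)}$ gives $H\ge cn\varepsilon^2/(M^2\rho)$. This applies to both deviation events, and (3) follows. □

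## 4. Two lemmas on the weights

**Lemma 1.** *If a competitive estimate satisfies* (C), *then* (E3) *holds for every $\mu$.*

**Proof.** We use a gliding hump construction. If (E3) fails for $\mu$, there are $\varepsilon\in(0,1)$, integers $n_1<n_2<\cdots$, and tuples $t^j$ of lengths $k_j\le\varepsilon2^{-j-3}n_j$ such that
$$Ew(t^j\mid S_{n_j})\ge\varepsilon$$
under the rule $W^{(n_j)}$. Throughout the proof, $w$ refers to integration against $\mu$.

Put $p=\sum_jk_j/n_j\le\varepsilon/8$. We define a new pair $(\tilde X,\tilde Y)$ by first drawing a *type*. For $j\ge1$ and $1\le i\le k_j$, the type is $(j,i)$ with probability $1/n_j$, and then $(\tilde X,\tilde Y)=(t^j_i,1)$. With the remaining probability $1-p$, the point $\tilde X$ is drawn from $\mu$ and $\tilde Y=0$. The law of $\tilde X$ satisfies $\tilde\mu\ge\mu/2$.

Consider a sample of size $n=n_j$ from this distribution. Let $T$ and $S^-$ be the tuples of points labelled $1$ and $0$. Let $I$ be the set of $i$ for which type $(j,i)$ occurs. Given the types, $S^-$ is an i.i.d. sample from $\mu$ of length at most $n$. Complete it with fresh points to a sample $S$ of length $n$. Then $S$ has law $\mu^n$ and is independent of $I$.

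Up to order, $t^j_I$ is a subtuple of $T$. So the estimate $\tilde m_n$ satisfies
$$\int\tilde m_n\,d\mu=w(T\mid S^-)\ge w(t^j_I\mid S^-)\ge\sum_{i\in I}w_i(t^j,S),$$
where the last step is (1). Each $i$ belongs to $I$ with probability $1-(1-1/n)^n\ge1/2$. Hence $E\int\tilde m_n\,d\tilde\mu\ge\varepsilon/4$.

The regression function of the new pair has integral $E\tilde Y=p\le\varepsilon/8$. Its mean $L_1$ error is therefore at least $\varepsilon/8$ at every $n_j$, contrary to (C). □

The next lemma uses a case of the generalized Hölder inequality of Finner (1992). Suppose that each of the events $F_1,\dots,F_N$ is determined by some of a family of independent variables, and that each variable is used by at most $n$ events. Then $P(\bigcap_jF_j)\le\prod_jP(F_j)^{1/n}$.

**Lemma 2.** *If a competitive estimate satisfies* (E3) *for $\mu$, then* (9) *holds for $\mu$.*

**Proof.** Fix $0<\delta<1$ and $\lambda>1$. Put $r=\lceil\delta n\rceil$, $N=n+r$, $u=\lambda/n$ and $b=\lambda^{\delta/3}$. Delete the last $r+1$ points of $S_{N+1}$. By (5) and symmetry,
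$$E\Psi_u(S_n)\le nE\big(w(X\mid S_N)-u\big)_++\frac{r+1}n .$$
Let $a(z)=Ew(z\mid S_n)$ and $B=\{a>b/n\}$. By symmetry $Ea(X)\le1/(n+1)$, so $\mu(B)\le1/b$. We split the expectation according to whether $X\in B$.

Let $z\notin B$ and $v\ge u$. If $w(z\mid S_N)>v$, then by (1) the same inequality holds for each of the $N$ cyclic blocks of $n$ consecutive points of $S_N$. Every point lies in $n$ of these blocks. The inequalities of Finner and Markov give
$$P(w(z\mid S_N)>v)\le P(w(z\mid S_n)>v)^{N/n}\le\Big(\frac b{nv}\Big)^{1+\delta}.$$
Integrating over $v\ge u$, we find
$$nE\big(w(z\mid S_N)-u\big)_+\le\frac{b^{1+\delta}}{\delta\lambda^\delta}\le\frac1{\delta b}.$$

For the other part, let $T$ consist of those of $X_{n+1},\dots,X_{N+1}$ that lie in $B$. It is independent of $S_n$, and its mean length is at most $2n/b$. By symmetry, (1) and Markov's inequality,
$$(r+1)E\big[w(X\mid S_N)1_B(X)\big]\le Ew(T\mid S_n)\le\varphi_n(n/\sqrt b,n)+2/\sqrt b .$$
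Since $n/(r+1)\le1/\delta$, we conclude that
$$\psi(\lambda)\le\delta+\frac1\delta\Big(\frac1b+\Phi(1/\sqrt b)+\frac2{\sqrt b}\Big).$$
Let $\lambda\to\infty$ and then $\delta\downarrow0$. □

## 5. Two coupling lemmas

Let $\nu$ be the law of $(X,Y)$. Let $Q$ be a law with density $q$ with respect to $\nu^n$ and relative entropy $H=\int q\log q\,d\nu^n<\infty$. The case $\theta=1$ of the next lemma is due to Marton (1996). We include the proof because we also need a thinned version.

**Lemma 3.** *Let $\theta\in\{\frac12,1\}$. One can construct $Z\sim\nu^n$, $Z'\sim Q$ and random sets $R\subset\Lambda\subset\{1,\dots,n\}$ such that $Z_i=Z_i'$ for $i\in\Lambda\setminus R$. The set $\Lambda$ is independent of $Z$ and contains each index independently with probability $\theta$. If $\theta=\frac12$, then $E|R|\le H$. If $\theta=1$, then $E|R|\le\sqrt{nH}$ and*
$$\sum_{i=1}^nE\big[P(i\in R\mid Z)^2+P(i\in R\mid Z')^2\big]\le2H.\tag{14}$$

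**Proof.** We generate the coordinates in order. Let $q_i$ be the conditional $\nu$-density of the $i$-th coordinate under $Q$, given the values $Z_1',\dots,Z_{i-1}'$.

With probability $\int\min(q_i,\theta)\,d\nu$, put $i$ in $\Lambda\setminus R$ and draw $Z_i=Z_i'$ with density proportional to $\min(q_i,\theta)$. Otherwise draw $Z_i'$ with density proportional to $(q_i-\theta)_+$. In that case, independently draw $Z_i$ and the status of $i$ in proportion to the measure that equals $(\theta-q_i)_+\nu$ on "$i\in R$" and $(1-\theta)\nu$ on "$i\notin\Lambda$". Both measures used in the second case have total mass $1-\int\min(q_i,\theta)\,d\nu$.

Given the whole past, $Z_i'$ has density $q_i$, and $(Z_i,1_{[i\in\Lambda]})$ has law $\nu\otimes\text{Bernoulli}(\theta)$. This proves the assertions about the laws.

Let $\eta(y)=y\log y-y+1$. The chain rule and Taylor's formula give
$$H=\sum_iE\int\eta(q_i)\,d\nu,\qquad\eta(y)\ge\frac{(y-1)^2}{2\max(1,y)}.$$
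We have $P(i\in R)=E\int(\theta-q_i)_+\,d\nu$. The bound for $\theta=\frac12$ follows from $(\frac12-y)_+\le\frac12(1-y)_+^2\le\eta(y)$.

Let $\theta=1$. Given the past and $Z_i$, the probability that $i\in R$ is $(1-q_i(Z_i))_+$. The later $Z_j$ are independent of everything generated so far, so Jensen's inequality gives
$$E\,P(i\in R\mid Z)^2\le E\int(1-q_i)_+^2\,d\nu .$$
Given the past and $Z_i'$, the probability that $i\in R$ is $(1-1/q_i(Z_i'))_+$. The conditional law of the later $Z'_j$ depends only on $Z'_1,\dots,Z'_i$, so
$$E\,P(i\in R\mid Z')^2=E\int\frac{(q_i-1)_+^2}{q_i}\,d\nu .$$
Adding these proves (14). By the Cauchy–Schwarz inequality, the left side of (14) is at least $2(E|R|)^2/n$. □

**Lemma 4.** *Let $W$ be competitive, and let $Z'\sim Q$ have design points $S'$. Let $I\subset\{1,\dots,n\}$ be a measurable function of $Z'$. Put $\bar k=E|I|$ and $\Delta=H+\bar k\log(en/\bar k)$, with $\Delta=H$ if $\bar k=0$. Then, for all $u>0$,*
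$$Ew_I(S')\le E\varphi(|I|,n)+u\big(\bar k+\sqrt{n\Delta}\big)+E\Psi_u(S_n),\tag{15}$$
$$Ew_I(S')\le E\varphi(|I|,N)+u(\bar k+\Delta)+E\Psi_u(S_N),\tag{16}$$
*where $N$ is binomial $(n,\frac12)$ and independent of all other variables.*

**Proof.** Condition on $I=\iota$ and $Z'_\iota=\zeta$, and let $t$ be the design points of $\zeta$. Replace the coordinates in $\iota$ by fresh independent observations with law $\nu$. Let $Q_{\iota,\zeta}$ be the law of the resulting data set, and $H_{\iota,\zeta}$ its relative entropy. These conditional laws are given by ratios of densities, so no assumption on $\mathcal X$ is needed.

The law $Q(\cdot\mid I=\iota)$ has density $q1_{[I=\iota]}/Q(I=\iota)$. Its relative entropy, averaged over $\iota$, is therefore $H$ plus the Shannon entropy of $I$. By subadditivity and concavity, the latter is at most $n$ times the binary entropy of $\bar k/n$, and hence at most $\bar k\log(en/\bar k)$. Apply the chain rule and drop the nonnegative contribution of the coordinates in $\iota$. This gives
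$$EH_{I,Z_I'}\le\Delta.\tag{17}$$

Fix $\iota,\zeta$ with $H_{\iota,\zeta}<\infty$, and apply Lemma 3 to $Q_{\iota,\zeta}$. Let $S$ be the ordinary design points in this coupling, and $S''$ the design points under $Q_{\iota,\zeta}$. The conditional mean of $w_I(S')$ is $Ew(t\mid S''_{\iota^c})$. Since $S_{\Lambda\setminus(R\cup\iota)}$ is a subtuple of $S''_{\iota^c}$, inequalities (6) and (4) give
$$w(t\mid S''_{\iota^c})\le w(t\mid S_{\Lambda\setminus(R\cup\iota)})\le w(t\mid S_\Lambda)+u(|\iota|+|R|)+\Psi_u(S_\Lambda).$$
The tuple $t$ is fixed, and $S_\Lambda$ is an i.i.d. sample of length $|\Lambda|$. So the first term on the right has mean at most $E\varphi(|\iota|,|\Lambda|)$.

Insert the bound on $E|R|$ from Lemma 3, and average over $\iota,\zeta$ using (17) and Jensen's inequality. The choice $\theta=1$ yields (15), and $\theta=\frac12$ yields (16). □

## 6. A covering lemma

**Lemma 5.** *Condition* (2) *holds for every $\mu$ in cases* (a)–(c) *of Theorem 2.*

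**Proof.** For (a) we combine Stone's exchange of query and data point with the usual covering proof of the maximal inequality; compare Collins, Kumari and Pestov (2020).

Fix $t$ of length at most $k$, and let $X_0,\dots,X_\ell$ be i.i.d. with law $\mu$. Let $V_j$ be the total weight of $t$ at the query $X_j$, when the sample consists of $t$ and the $X_i$ with $i\ne j$. Then
$$Ew(t\mid S_\ell)=\frac1{\ell+1}E\sum_{j=0}^\ell V_j .$$

The weights are nonincreasing in the distance from $X_j$. They are therefore a mixture, of total mass at most one, of uniform distributions on the sample points in closed balls centered at $X_j$. For a set $B$, let $n_t(B)$ and $n_X(B)$ count the points of $t$ and of $X_0,\dots,X_\ell$ in $B$, with multiplicity. If $V_j>y>0$, then some closed ball $B_j$ centered at $X_j$ satisfies $n_t(B_j)\ge1$ and
$$n_t(B_j)>y\big(n_t(B_j)+n_X(B_j)-1\big)\ge y\,n_X(B_j).$$

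Go through these balls in order of decreasing radius, keeping a ball when its center is not yet covered. The kept balls cover all the centers, and none contains the center of another. Each point of $\mathbb R^d$ thus lies in at most $\gamma$ of them, and $\#\{j:V_j>y\}\le\gamma k/y$. Hence
$$\frac1{\ell+1}\sum_jV_j\le\int_0^1\min\Big\{1,\frac{\gamma k}{(\ell+1)y}\Big\}dy\le4\Big(\frac{\gamma k}{\ell+1}\Big)^{3/4}.$$
Since $4^{4/3}<7$, this proves (a).

To check that $\gamma\le3^d$, put the common point of the balls at the origin. Two centers $x,x'$ with $\|x\|\ge\|x'\|$ satisfy $\|x-x'\|>\|x\|$, so both are nonzero and
$$\|x\|<\|x\|-\|x'\|+\|x'\|\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|.$$
The normalized centers are therefore more than one unit apart, and a comparison of volumes gives the bound.

For (b) we use the argument of Devroye and Wagner (1980). Cover the ball of radius $r_2h$ about $z$ by at most $(1+4r_2/r_1)^d$ balls $G$ of diameter $r_1h$. If $N_G$ points of $S_\ell$ fall in $G$, the weight of $z$ at any $x\in G$ is at most $(b/a)/(1+N_G)$. Since
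$$\mu(G)\,E\frac1{1+N_G}\le\frac1{\ell+1},$$
we get $Ew(z\mid S_\ell)\le\tau/(\ell+1)$.

For a partition, $w(z\mid S_\ell)=\mu(G)/(1+N_G)$, where $G$ is the cell of $z$. The same bound then holds with $\tau=1$, and it passes to mixtures. Finally, (1) gives $w(t\mid S_\ell)\le\sum_iw(t_i\mid S_\ell)$. So in cases (b) and (c), $\varphi(k,\ell)\le\min\{1,\tau k/(\ell+1)\}$, which implies (2). □

## 7. Appendix: Proof of Remark 3

**Condition (1).** On $\mathbb R$, let $N_n=\#\{i\le n:X_i>0\}$. If $N_n$ is a power of two and $N_n<n$, let $m_n$ be the mean of all the labels. Otherwise use the kernel estimate with $K=1_{[-1,1]}$ and $h=n^{-1/2}$.

For each $\mu$, the exceptional event has probability $O(n^{-1/2}\log n)$, so (C) holds. If $X$ is uniform on $[-1,1]$ and $Y=1_{[X>0]}$, then almost surely $N_n$ passes through every positive integer and is eventually smaller than $n$. Thus $J_n=1/2$ infinitely often.

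**A single distribution.** For $j\ge2$ put $n_j=2^j$ and $p_j=1/(jn_j)$, and let $p_1=\frac12-\sum_{j\ge2}p_j>0$. Let $\mu$ have density $\frac12$ on $[0,1]$ and an atom of mass $p_j$ at $3j$ for each $j\ge1$. Let $Y=1_{[X>1]}$. Define $b_1=1$, $b_j=b_{j-1}/(12jn_j)$, and
$$K=1_{[-1,1]}+\sum_{j\ge2}2^{-j}b_j\,1_{[-3j/b_j,\ (1-3j)/b_j]}.$$
The $j$-th interval has length $1/b_j\ge1$, so $K$ is regular.

Take $h=b_j$ when $n=n_j$, and $h=n^{-1/2}$ otherwise. Along the latter values of $n$, we have $J_n\to0$ by the theorem of Devroye and Krzyżak. At $n=n_j$, the value $K((x-z)/h)$ can be positive only if
$$|x-z|\le1/(4n_j)\qquad\text{or}\qquad z\ge x+3j-1 .$$
It is positive when $x\in[0,1]$ and $z=3j$.

With probability at least $1-2/j$, all of the first $n_j$ observations are smaller than $3j$. Then $m_{n_j}=m$ on $[0,1]$ and at every observed atom. Hence $J_n\to0$ in probability.

If the atom $3j$ is observed, however, then $m_{n_j}(x)=1$ at every $x\in[0,1]$ farther than $1/(4n_j)$ from all observations. In that case $J_{n_j}\ge1/4$. The events that $X_i=3j$ for some $n_j/2<i\le n_j$ are independent, and their probabilities are asymptotic to $1/(2j)$. By the Borel–Cantelli lemma, $\limsup J_n\ge1/4$ almost surely.

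**The constant.** Suppose $\gamma\ge9$. Take $\gamma$ balls as in the definition of $\gamma$, with centers $x_1,\dots,x_\gamma$ and common point $z$. Let $\mu$ be uniform on these $n=\gamma+1$ points, let $Y=1_{[X=z]}$, and use the single nearest neighbor estimate with $n$ observations.

With probability between $1/4$ and $1/2$, the point $z$ is not observed, and then $J_n=1/n$. If $z$ is observed, the estimate is wrong at every unobserved $x_j$. Conditionally on this event, each $x_j$ is unobserved with probability at least $(1-1/n)^n\ge1/4$. The two conditional means of $J_n$ therefore differ by at least $(n-5)/(4n)\ge1/8$. It follows that $n\operatorname{Var}J_n\ge\gamma/512$, whereas (3) gives $n\operatorname{Var}J_n\le C\gamma\log(e\gamma)$.
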